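# Interaction Fields Without Closed Lines: Rigidity of Electrostatics and Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction Field Matching (IFM) replaces the Coulomb field of electrostatic generative models by a general flux-conserving field of a quark–antiquark pair. Electrostatic field lines never close, wherever the charges are placed. We ask which other interactions have this property and classify them in every dimension $n\ge2$. We assume only that the pair field is translation invariant, obeys Gauss's law, is smooth away from the charges, tends to zero at infinity, and changes sign when the charges are exchanged. If no finite configuration has a closed line, then the field comes from the probability current of a Brownian motion with constant drift. The possibilities are the Coulomb field, the heat-kernel field of diffusion models, and the drift–diffusion fields between them. Every other interaction admits a configuration in which positive flux circulates. We also show why string-like fields need a common forward direction.

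## 1 Introduction

Electrostatic generative models move data along the lines of a Coulomb field (Xu et al., 2022; Kolesov et al., 2025, EFM). Manukhov et al. (2025, IFM) proposed keeping only two features of electrostatics, flux conservation and superposition. This leaves a large family of pair fields, including their Gaussian *strings*. Unlike the Coulomb field, a superposition of strings depends on the transport plan that pairs the charges.

Electrostatics has a third feature: it has no closed lines. IFM expects this feature to be inherited. Its Lemma 3.1 asserts that the lines of any superposition, up to zero flux, run from quarks to antiquarks. For freely placed charges this can fail (§3.1). We therefore ask: **which interactions never produce a closed line?**

Our **main contributions** are:

1. **Classification.** For interactions that change sign when the charges are exchanged, three properties are equivalent: there are no closed lines, there is no circulating flux, and the field is a diffusion current (§3.3). We assume no potential, isotropy, scaling law, or field equation other than Gauss's law. In particular, such an interaction cannot depend on the plan.
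2. **Consequence for field design.** Integrable pair fields, such as strings, can avoid closed lines exactly when all pairs point into a common open half-space (§3.4). The two plates of IFM supply such a half-space.

## 2 Background and Related Works

We recall IFM in §2.1 and discuss the closest results in §2.2.

### 2.1 Interaction Field Matching

IFM works in $\mathbb R^n$ with $n=D+1\ge2$. A quark at $x$ and an antiquark at $y$ create a field $E_{x,y}$ that carries unit flux from $x$ to $y$. A plan $\pi$ with marginals $\mathbb P,\mathbb Q$ creates $E_\pi=\int E_{x,y}\,d\pi(x,y)$. Samples follow the lines $\dot u=E_\pi(u)$.

**The string field.** Write $u=(u',z)\in\mathbb R^D\times\mathbb R$. For a quark at $0$ and an antiquark at $(w',L)$ with $L>0$, the string is

$$E(u',z)=\mathcal N\big(u';m(z),\sigma(z)^2I\big)\Big(\dot m+\frac{\dot\sigma}{\sigma}(u'-m),\ 1\Big),\qquad m(z)=\frac zLw', \tag{1}$$

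for $0<z<L$, and zero otherwise. The width $\sigma$ vanishes at both ends and may be constant on a middle section. The default width in the image experiments of IFM is $\sigma_0\sin(\pi z/L)$.

### 2.2 Related results

**Generative fields.** Shlenskii et al. (2026) identify forward-only IFM with conditional flow matching and show that general IFM is more expressive. Lee et al. (2026) study time-independent flows with both distributions in one space. They exclude trapped flux using assumptions on the data: an everywhere positive source and a singular target. Neither work classifies the interactions that exclude it for all data.

Liu et al. (2023) construct generative models from given PDEs, including a family that interpolates between the Poisson and heat equations. Corollary 3.3 shows that this family is exhaustive under our hypotheses and the symmetry of the plates. Franz et al. (2026) ask when kernel drifting fields are gradients, which is a differential condition. Our hypothesis concerns only the trajectories.

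**Mathematical antecedents.** Bony (1967) derived second-order equations from the axioms of potential theory for scalar functions. In the plane, the absence of closed lines is a maximum principle for the stream function, so our planar case is close to his work in spirit. For $n\ge3$ there is no scalar function to start from, and the main task is to produce one. Our notion of circulation is that of a cycle in a flow (Smirnov, 1994; Paolini & Stepanov, 2012).

## 3 Interactions Without Closed Lines

In §3.1 we exhibit closed lines. In §3.2 we state the assumptions, in §3.3 the classification, and in §3.4 the result for confined fields. All proofs are in Appendix A.

### 3.1 Motivation: four strings

**Example 3.1 (A vortex of strings).** Take four long, rotated copies of a string whose middle section has constant width. Lay them in the $(u_1,u_2)$-plane along the lines $u_1=\pm1$ and $u_2=\pm1$, oriented counterclockwise. Put all eight charges far from the origin. Let $g$ be the one-dimensional Gaussian profile and set $h(t)=g(t-1)-g(t+1)$. Near the origin,

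$$E_\pi(u)\ \propto\ g(u_3)\cdots g(u_n)\,\big(-h(u_2),\ h(u_1),\ 0,\dots,0\big).$$

The flow conserves $u_3,\dots,u_n$ and $\int_0^{u_1}h+\int_0^{u_2}h$. Since $th(t)>0$ for $t\ne0$, an open set is filled with closed lines. These lines carry positive flux and meet no charge.

Thus Lemma 3.1(a) of IFM, read for arbitrary positions of the charges, needs a further hypothesis. The example does not affect the IFM algorithm, where all strings point from one plate to the other.

### 3.2 Properties of the interactions

An **interaction** consists of a nonempty set $W\subset\mathbb R^n\setminus\{0\}$ of allowed displacements and fields $F_w$, $w\in W$. The pair $(x,x+w)$ creates the field $F_w(\cdot-x)$. We require:

**1. Gauss's law.** $F_w$ is locally integrable and $\operatorname{div}F_w=\delta_0-\delta_w$.

**2. Regularity.** $F_w$ is smooth outside $\{0,w\}$ and tends to zero at infinity.

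The interaction is **reversible** if exchanging the charges reverses the field, that is, $W=-W$ and $F_{-w}(\cdot-w)=-F_w$. We assume no continuity in $w$, and $W$ may consist of just two opposite vectors.

A **plan** is given by $w_1,\dots,w_m\in W$ and nonnegative, compactly supported finite measures $f_1,\dots,f_m$. Its marginals and field are

$$\mathbb P=\sum_jf_j,\qquad \mathbb Q=\sum_jf_j(\cdot-w_j),\qquad E_\pi=\sum_jF_{w_j}*f_j .$$

Normalizing the total mass does not change the lines. A plan is *finite* if it has finitely many pairs, and *bounded* if the $f_j$ have bounded densities. The field of a bounded plan is continuous.

**Definition 3.1.** A *closed line* is a nonconstant periodic solution of $\dot u=E_\pi(u)$ that avoids the charges. A *circulation* is a compactly supported measurable function $0\le\theta\le1$ such that $\theta E_\pi$ is divergence-free and is not zero almost everywhere.

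A circulation is a part of the flux that has no source and no sink.

**Definition 3.2 (Diffusion current).** Let $b\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$, and put $S=(A+A^\top)/2$. Suppose that one of the following holds:

- **(E)** $S$ is positive definite.
- **(H)** $S$ is positive semidefinite, its kernel is a line $\mathbb R\kappa$, $A\kappa=0$, and $b\cdot\kappa\neq0$.

Let $G=\int_0^\infty\mathcal N(tb,2tS)\,dt$ be the occupation density of Brownian motion with drift $b$. If $n=2$ and $b=0$, take the logarithmic fundamental solution instead. The *diffusion current* is

$$K=bG-A\nabla G,\qquad \operatorname{div}K=\delta_0 .$$

An interaction is **diffusive** if $F_w=K-K(\cdot-w)$ for all $w\in W$, with one such $K$.

After a linear change of coordinates, $G$ is a Newtonian potential, an exponentially tilted Yukawa potential, or, in case (H), the heat kernel. In each case $K$ is locally integrable, is smooth outside $0$, and tends to zero at infinity. The antisymmetric part of $A$ acts like a Hall conductivity.

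### 3.3 Main theorem

**Theorem 3.2 (Rigidity).** *For a reversible interaction in $\mathbb R^n$, $n\ge2$, the following are equivalent:*

1. *No finite plan has a closed line.*
2. *No bounded plan has a circulation.*
3. *The interaction is diffusive.*

*Suppose that these conditions fail and that, near its charges, each pair field satisfies the Coulomb-type bounds*

$$|\nabla^jF_w(u)|\le C_w\operatorname{dist}(u,\{0,w\})^{1-n-j},\qquad j=0,1,2. \tag{2}$$

*Then some bounded plan has a circulation $\theta=\mathbf 1_\Lambda$ with $\mathbb P(\Lambda)=\mathbb Q(\Lambda)=0$.*

The last statement shows that the failure involves positive flux in a set that carries no charge.

A diffusive interaction has $E_\pi=K*(\mathbb P-\mathbb Q)$. Hence **every reversible interaction that depends on the plan has closed lines**. Plan independence alone does not exclude them (§4).

Call an interaction *invariant* under an orthogonal matrix $O$ if $OW=W$ and $F_{Ow}(Ou)=OF_w(u)$.

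**Corollary 3.3 (Symmetric interactions).** *Consider a reversible interaction for which no finite plan has a closed line.*

*(a) If it is invariant under all orthogonal maps, then it is the Coulomb interaction.*

*(b) If it is invariant under the orthogonal maps of the data coordinates $u'$, then*

$$K=(-\nabla_{u'}G,\ \lambda G-a\,\partial_zG),\qquad \lambda\partial_zG-a\,\partial_z^2G-\Delta_{u'}G=\delta_0, \tag{3}$$

*for some $a\ge0$ and $\lambda\in\mathbb R$, not both zero.*

### 3.4 Confined interactions

Call an interaction **confined** if every $F_w$ is integrable. For a field made of lines from the quark to the antiquark, $\int|F_w|$ is the mean length of those lines. Strings are confined. The next result does not assume reversibility.

**Theorem 3.4 (Confinement needs a direction).** *Let $W\subset\mathbb R^n\setminus\{0\}$ be nonempty.*

*(a) If $0$ lies in the convex hull of $W$, then every confined interaction on $W$ has a finite plan with a closed line and a bounded plan with a circulation.*

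*(b) If $W\subset\{w:c\cdot w>0\}$ for some $c$, then some confined interaction on $W$ has neither.*

For compact $W$, exactly one of the two cases occurs. When pairs may point in all directions, no choice of smooth, integrable profile removes the closed lines.

## 4 Illustrations

**Fields without closed lines.** The family (3) consists of the following fields.

| Parameters | Field |
|---|---|
| $a>0,\ \lambda=0$ | Coulomb field of EFM, with $z$ rescaled |
| $a>0,\ \lambda\ne0$ | Interpolating field of Liu et al. (2023) |
| $a=0,\ \lambda\neq0$ | Heat field |

For $a=0$ and $\lambda=1$, the slope of the lines of $K$ is $-\nabla_{u'}\log G$. This is the probability flow of a diffusion model.

**Fields with closed lines.** The Fourier transform of a diffusive pair field is

$$\widehat F_w(\xi)=\big(1-e^{-iw\cdot\xi}\big)\,\frac{b-iA\xi}{ib\cdot\xi+\xi\cdot S\xi},\qquad \xi\ne0. \tag{4}$$

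This gives a direct test. For example, average the Coulomb and heat pair fields. The result is reversible and independent of the plan. Its rational factor has the reduced denominator $|\xi|^2(|\xi'|^2+i\xi_z)$, which has degree four. So the average has closed lines, although neither summand does.

## 5 Discussion

For reversible interactions, forbidding closed lines reduces the design space of IFM to a finite-dimensional family. Both electrostatics and diffusion arise from this one geometric requirement. Strings lie outside the family, and the IFM algorithm avoids closed lines by restricting the directions of the pairs.

Our results concern the geometry of the field. They do not say that transport fails when closed lines are present, since a sample may never reach them. We leave open the classification without translation invariance, and the classification of all interactions without closed lines when $W$ lies in a half-space.

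## References

- J.-M. Bony. Détermination des axiomatiques de théorie du potentiel dont les fonctions harmoniques sont différentiables. *Ann. Inst. Fourier* 17, 1967.
- R. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.
- L. Franz, S. Hoffmann, T. Weiland, B. Schölkopf, G. Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.
- A. Kolesov, S. Manukhov, V. Palyulin, A. Korotin. Field matching: an electrostatic paradigm to generate and transfer data. *ICML*, 2025.
- Yu. Kuznetsov. *Elements of Applied Bifurcation Theory*, 3rd ed. Springer, 2004.
- C.-K. Lee et al. Beckmann transport models: from autonomous flows to one-step maps. arXiv:2608.01692, 2026.
- Z. Liu, D. Luo, Y. Xu, T. Jaakkola, M. Tegmark. GenPhys: from physical processes to generative models. arXiv:2304.02637, 2023.
- S. Manukhov, A. Kolesov, V. Palyulin, A. Korotin. Interaction field matching: overcoming limitations of electrostatic models. arXiv:2506.02950, 2025.
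- E. Paolini, E. Stepanov. Decomposition of acyclic normal currents in a metric space. *J. Funct. Anal.* 263, 2012.
- D. Shlenskii, A. Varlamov, N. Buzun, A. Korotin. Unlocking the duality between flow and field matching. arXiv:2602.02261, 2026.
- S. Smirnov. Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents. *St. Petersburg Math. J.* 5, 1994.
- Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola. Poisson flow generative models. *NeurIPS*, 2022.

## Appendix A. Closed lines: properties and proofs

Appendix A.1 proves that diffusion currents have no closed lines. For the converse, we show that in each two-dimensional plane, smooth charges either produce an attracting cycle or obey a first-order differential relation (A.2–A.3). These relations force a diffusion current (A.4). Finally, we remove the charges from the neighbourhood of a cycle (A.5).

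### A.1 Diffusion currents do not circulate

**Lemma A.1.** *For a diffusive interaction, finite plans have no closed lines and bounded plans have no circulations.*

*Proof.* Put $\psi=G*(\mathbb P-\mathbb Q)$, so that $E=E_\pi=b\psi-A\nabla\psi$. For a finite plan, $\psi$ is smooth away from the charges. For a bounded plan, $\psi$ is continuous and lies in $W^{1,2}_{\rm loc}$, by elliptic or parabolic $L^2$ regularity.

Let $m$ be the time measure on a closed line, or $\theta\,du$ for a circulation. Then

$$\int E\cdot\nabla\varphi\,dm=0. \tag{5}$$

In the first case this holds for all $\varphi$ smooth near the line. In the second it holds for all $\varphi\in W^{1,1}_{\rm loc}$. We show that $E=0$ $m$-almost everywhere, which is a contradiction.

*Case (E).* Set $\eta=A^{-1}b$ and $\varphi=e^{-\eta\cdot u}\psi$. Then $E=-e^{\eta\cdot u}A\nabla\varphi$. Thus $E\cdot\nabla\varphi<0$ wherever $E\ne0$, and (5) gives the claim.

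*Case (H).* Normalize $b\cdot\kappa=1$ and put $z=\kappa\cdot u$. Since $A^\top\kappa=2S\kappa-A\kappa=0$, we have $E\cdot\nabla z=\psi$. Let $h_\delta(s)=s/\sqrt{s^2+\delta^2}$, and choose a constant $c$ with $c>z$ on the support of $m$. With $\varphi=(c-z)h_\delta(\psi)$, identity (5) becomes

$$\int\psi h_\delta(\psi)\,dm+\int(c-z)h_\delta'(\psi)\,\nabla\psi\cdot S\nabla\psi\,dm=\int(c-z)\,\psi h_\delta'(\psi)\,b\cdot\nabla\psi\,dm .$$

The function $sh_\delta'(s)$ is bounded by $1$ and tends to $0$ pointwise as $\delta\to0$. So the right side tends to zero. Both terms on the left are nonnegative. The first gives $\psi=0$ $m$-almost everywhere, and the second then gives $S\nabla\psi=0$. Hence $\nabla\psi\in\mathbb R\kappa$ and $E=0$, $m$-almost everywhere. ∎

### A.2 Relations and prescribed Taylor terms

In A.2–A.5 the interaction need not be reversible. Let $\mathcal E$ be the real linear span of the fields $F_w*f$ with $w\in W$ and $f\in C_c^\infty$. Its elements are smooth and tend to zero at infinity, together with all their derivatives.

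A **relation** is a polynomial vector $p\in\mathbb R[\zeta_1,\dots,\zeta_n]^n$ such that $p(\partial)\cdot F_w=0$ in distributions for every $w\in W$. Relations form a module $\mathcal M$ over $\mathbb R[\zeta]$. Equivalently, $p\in\mathcal M$ if and only if $(p(\partial)\cdot E)(0)=0$ for all $E\in\mathcal E$. Finite-dimensional duality gives:

> **(T)** A polynomial field $T$ of degree at most $d$ is the order-$d$ Taylor polynomial at $0$ of some $E\in\mathcal E$ if and only if $(p(\partial)\cdot T)(0)=0$ for all $p\in\mathcal M$ of degree at most $d$.

Fix $w\in W$ and a cutoff $\chi\in C_c^\infty$ that equals $1$ near $0$ and vanishes near $w$. Let $k=\widehat{\chi F_w}$. Both $\operatorname{div}(\chi F_w)-\delta_0$ and $p(\partial)\cdot(\chi F_w)$, for $p\in\mathcal M$, belong to $C_c^\infty$. Together with the Riemann–Lebesgue lemma, this gives, as $|\xi|\to\infty$,

$$k(\xi)\to0,\qquad i\xi\cdot k(\xi)\to1,\qquad p(i\xi)\cdot k(\xi)\to0. \tag{6}$$

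**Lemma A.2.** *(a) No relation has the form $h(\zeta)r$ with a nonzero polynomial $h$ and a nonzero vector $r\in\mathbb R^n$.*

*(b) For every $\xi\ne0$ there are $v\in\mathbb R^n$ and $Y,Z\in\mathcal E$ such that*

$$\xi\cdot v=1,\qquad Y(u)=(\xi\cdot u)v+O(|u|^2),\qquad Z(u)=(\xi\cdot u)^3v+O(|u|^4).$$

*Proof.* (a) Suppose that $hr\in\mathcal M$. The function $g=r\cdot\chi F_w$ has compact support, and $h(\partial)g\in C_c^\infty$. By the Malgrange–Ehrenpreis theorem, $h(\partial)$ has a fundamental solution $\Phi$. Hence $g=\Phi*h(\partial)g$ is smooth. Then $it\,r\cdot k(tr)\to0$ as $t\to\infty$, contradicting (6).

(b) Write $p_{[d]}$ for the homogeneous part of degree $d$, and consider the subspace

$$V=\{p_{[3]}(\xi):p\in\mathcal M,\ \deg p\le3\}.$$

If $p_{[3]}(\xi)=\xi$ for such a $p$, then $(it)^{-2}p(it\xi)=it\xi+O(1)$. By the first two limits in (6), its product with $k(t\xi)$ tends to $1$. This contradicts the third limit. So $\xi\notin V$, and there is $v\perp V$ with $\xi\cdot v=1$.

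By (T), the field $Z$ exists. If $p$ is a relation of degree at most one, then $(\xi\cdot\zeta)^2p$ is a relation, so $p_{[1]}(\xi)\in V$. By (T), the field $Y$ exists as well. ∎

Call a pair $(\xi,v)$ as in (b) *admissible*. A **chain** is a list of admissible pairs $(\xi_i,v_i)$ with $\xi_j\cdot v_i=0$ for $j>i$.

Every $d$-dimensional subspace $V$ has a chain of length $d$ with all $\xi_i\in V$: choose each new $\xi_j\in V$ orthogonal to the earlier $v_i$. The matrix $(\xi_j\cdot v_i)$ is triangular with unit diagonal. Hence the $\xi_i$ form a basis of $V$, and the $v_i$ form a basis of a complement of $V^\perp$.

### A.3 A cycle or a relation in every plane

Call $E=\sum_{j=1}^mF_{w_j}*f_j\in\mathcal E$ a **trap** if it has a hyperbolic attracting periodic orbit $\Gamma$ such that

- $\operatorname{diam}\Gamma<\min_j|w_j|$, and
- $\operatorname{div}E<0$ on $\Gamma$, if $n\ge3$.

At this stage the $f_j$ may change sign, and $\Gamma$ may pass through charged regions.

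We use the supercritical Hopf theorem in the following form (Kuznetsov, 2004, Chapters 3 and 5). Let $X_\mu$ be a smooth family of fields vanishing at $0$. Suppose that $M=\nabla X_0(0)$ has simple eigenvalues $\pm i\omega$, $\omega>0$, and that its other eigenvalues have negative real part. Suppose that the real part of the critical pair has positive derivative in $\mu$. Choose eigenvectors with $Mq=i\omega q$, $M^\top q^*=i\omega q^*$ and $q^*\cdot q=1$, where the product is bilinear. The first Lyapunov coefficient is

$$l_1=\frac1{2\omega}\operatorname{Re}\big[q^*\cdot\nabla^3X_0(0)(q,q,\bar q)\big]+\big(\text{terms depending only on }M,\ q,\ q^*,\ \nabla^2X_0(0)\big).$$

If $l_1<0$, then for small $\mu>0$ there is a hyperbolic attracting periodic orbit, and it shrinks to $0$ as $\mu\to0$.

**Lemma A.3.** *Suppose that there is no trap. For any linearly independent $a,e\in\mathbb R^n$ there is a relation*

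$$(e\cdot\zeta)\alpha-(a\cdot\zeta)\beta-c,\qquad \alpha,\beta,c\in\mathbb R^n,\quad(\alpha,\beta)\ne(0,0). \tag{7}$$

*Proof.* Let $\Pi=\operatorname{span}(a,e)$, and take a chain $(\xi_i,v_i)_{i\le n-2}$ in $\Pi^\perp$. Let $C=\operatorname{span}(v_i)$, and let $\operatorname{pr}$ be the projection onto $\Pi$ along $C$. Consider

$$\mathcal L=\{\nabla E(0):E\in\mathcal E,\ E(0)=0\}$$

and the linear map $\mathcal L\to\operatorname{End}(\Pi)$, $M\mapsto\operatorname{pr}M|_\Pi$.

Suppose first that this map is not onto. Then there is $(\alpha,\beta)\neq0$ with $\alpha\cdot Me=\beta\cdot Ma$ for all $M\in\mathcal L$. The functional $E\mapsto\alpha\cdot\partial_eE(0)-\beta\cdot\partial_aE(0)$ on $\mathcal E$ vanishes whenever $E(0)=0$. It therefore equals $c\cdot E(0)$ for some $c$, which is (7).

Suppose now that the map is onto. We construct a trap.

*Linear part.* Choose $J\in\mathcal L$ such that $\operatorname{pr}J|_\Pi$ has eigenvalues $\pm i$. The matrix $H=\sum_iv_i\xi_i^\top$ belongs to $\mathcal L$ and vanishes on $\Pi$. It preserves $C$, where its only eigenvalue is $1$. Choose an admissible pair $(\xi,v)$ with $\xi\perp C$, and let $Y,Z$ be its fields. Set

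$$M(\varepsilon,\mu)=-H+\varepsilon(J+\mu v\xi^\top)\in\mathcal L .$$

Zero is a semisimple double eigenvalue of $H$. So for small $\varepsilon$ and $\mu$, two eigenvalues of $M(\varepsilon,\mu)$ are those of $\varepsilon B(\varepsilon,\mu)$, where $B$ is a smooth real $2\times2$ matrix with

$$B(0,\mu)=\operatorname{pr}(J+\mu v\xi^\top)|_\Pi .$$

The other eigenvalues are close to $-1$.

We have $\operatorname{tr}B(0,\mu)=\mu\,\xi\cdot\operatorname{pr}v=\mu$ and $\det B(0,0)=1$. By the implicit function theorem there are small $\varepsilon>0$ and $\mu_0$ at which

$$\operatorname{tr}B=0,\qquad\det B>0,\qquad\partial_\mu\operatorname{tr}B>0.$$

Then $M=M(\varepsilon,\mu_0)$ has the spectrum required by the Hopf theorem. The derivative of the critical real part in the direction $v\xi^\top$ is

$$\tau=\operatorname{Re}\big[(q^*\cdot v)(\xi\cdot q)\big]>0 .$$

*Cubic part.* Choose $X\in\mathcal E$ with $X(0)=0$ and $\nabla X(0)=M$. Subtracting $sZ$ leaves the first two derivatives at $0$ unchanged, and

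$$l_1(X-sZ)=l_1(X)-\frac{3s}{\omega}\,|\xi\cdot q|^2\,\tau .$$

Fix $s$ so large that this is negative. For small $\mu>0$, the field $X-sZ+\mu Y$ has an arbitrarily small hyperbolic attracting cycle near $0$. These fields use a fixed finite set of displacements. If $n\ge3$, their divergence on the cycle is close to $\operatorname{tr}M<0$. We have found a trap, contrary to the assumption. ∎

### A.4 Solving the relations

**Lemma A.4.** *Suppose that there is no trap. Then there is an affine vector $R(\zeta)=b-A\zeta$, with components linearly independent over $\mathbb R$, such that*

$$\mathcal M=\{p\in\mathbb R[\zeta]^n:p\cdot R=0\}.$$

*Proof.* **Step 1: relations with a common vector $\alpha$.** Applying (7) at $0$ to the field $Y$ of any admissible pair gives

$$(e\cdot\xi)(\alpha\cdot v)=(a\cdot\xi)(\beta\cdot v). \tag{8}$$

Fix a chain $(\xi_i^0,v_i^0)_{i\le n}$ in $\mathbb R^n$. Call $a$ *regular* if $a\cdot\xi_i^0\ne0$ for all $i$. Regular vectors are dense. For regular $a$, every relation (7) has $\alpha\ne0$. Otherwise (8) would make $\beta$ orthogonal to the basis $(v_i^0)$.

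Fix a regular $a$ and a chain $(\xi_i,v_i)_{i\le n-1}$ in $a^\perp$. Let $r\ne0$ be orthogonal to these $v_i$. Choose a basis $e_1,\dots,e_{n-1}$ of $a^\perp$ with $e_j\cdot\xi_i\ne0$ for all $i,j$. Apply Lemma A.3 to $a$ and $e_j$. By (8), the resulting $\alpha$ is orthogonal to every $v_i$, so it is a nonzero multiple of $r$. After rescaling, we obtain relations

$$p_j(\zeta)=(e_j\cdot\zeta)\,r+c_j(s),\qquad s=a\cdot\zeta,\quad j=1,\dots,n-1,$$

where each $c_j$ is an affine function of $s$ with values in $\mathbb R^n$.

**Step 2: independence.** Define a polynomial vector $N$ and a polynomial $d$ by

$$N(\zeta)\cdot y=\det(y,p_1,\dots,p_{n-1}),\qquad d(s)=N\cdot r=\det\big(r,c_1(s),\dots,c_{n-1}(s)\big).$$

We claim that $d\not\equiv0$. Otherwise $\sum_jh_j(s)c_j(s)=h_0(s)r$ for some polynomials with $h_1,\dots,h_{n-1}$ not all zero. Then

$$\sum_jh_j(s)p_j=\Big(h_0(s)+\sum_jh_j(s)\,e_j\cdot\zeta\Big)r .$$

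The scalar factor is nonzero, because $s$ and the $e_j\cdot\zeta$ are independent coordinates. This contradicts Lemma A.2(a).

**Step 3: all relations.** By Cramer's rule, every polynomial vector $p$ satisfies

$$d(s)\,p=(N\cdot p)\,r+\sum_jg_jp_j$$

with polynomials $g_j$. If $p\in\mathcal M$, then $(N\cdot p)r\in\mathcal M$, so $N\cdot p=0$ by Lemma A.2(a).

Conversely, suppose that $N\cdot p=0$. Then $d(s)p\in\mathcal M$. For $E\in\mathcal E$, the function $g=p(\partial)\cdot E$ solves $d(a\cdot\partial)g=0$. On each line parallel to $a$, it is an exponential polynomial that tends to zero at both ends. Hence $g=0$, and $p\in\mathcal M$. We have shown that $\mathcal M=\{p:p\cdot N=0\}$.

**Step 4: the degree.** Let $R$ be $N$ divided by the greatest common divisor of its components. The module $\mathcal M$ determines $N$ up to a rational factor, so it determines $R$ up to a constant. In particular, we can use the same $R$ for every regular $a$.

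In the multilinear expansion of $N$, the column $r$ can occur at most once. So $N$, and hence $R$, has total degree at most one in the variables $e_j\cdot\zeta$. Thus $\partial_\xi^2R=0$ for every $\xi\perp a$. As $a$ ranges over the regular vectors, these $\xi$ are dense in $\mathbb R^n$. Hence $R$ is affine.

Finally, a linear dependence between the components of $R$ would be a nonzero constant relation. Lemma A.2(a) excludes this. ∎

**Theorem A.5 (Alternative).** *Every interaction either has a trap or is diffusive.*

*Proof.* Suppose that there is no trap, and take $R=b-A\zeta$ from Lemma A.4. The matrix $(b\ \,A)$ has rank $n$, so $\dim\ker A\le1$. Put $S=(A+A^\top)/2$ and

$$\ell(\zeta)=\zeta\cdot R(\zeta)=b\cdot\zeta-\zeta\cdot S\zeta .$$

For every constant vector $y$, the polynomial vector $\ell y-(y\cdot R)\zeta$ is orthogonal to $R$, so it is a relation. By Gauss's law,

$$\ell(\partial)F_w=R(\partial)(\delta_0-\delta_w)\qquad(w\in W). \tag{9}$$

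Localizing as in (6) gives $\ell(i\xi)k(\xi)-R(i\xi)\to0$ at infinity.

Suppose that $\xi\ne0$ and $\xi\cdot S\xi=0$. Then $\ell(it\xi)=O(t)$. Since $k\to0$, we get $b-itA\xi=o(t)$, and so $A\xi=0$.

Thus the zeros of the quadratic form of $S$ lie on a single line. An indefinite form has two linearly independent zeros, so $S$ is semidefinite. Replacing $R$ by $-R$ if necessary, we have $S\ge0$. If $S$ is invertible, (E) holds. Otherwise $\ker S=\mathbb R\kappa$ and $A\kappa=A^\top\kappa=0$. The rank condition then gives $b\cdot\kappa\ne0$, so (H) holds.

Let $K=R(\partial)G$ be the corresponding diffusion current. By (9), the field $F_w-K+K(\cdot-w)$ is annihilated by $\ell(\partial)$. It is locally integrable and tends to zero at infinity, so it is tempered. The symbol $\ell(i\xi)=ib\cdot\xi+\xi\cdot S\xi$ vanishes only at $\xi=0$. Hence the field is a polynomial, and it must be zero. ∎

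### A.5 Removing the charges from a trap

Let $E=\sum_jF_{w_j}*f_j$ be a trap with all $f_j\ge0$. Choose an open neighbourhood $V$ of $\Gamma$ with $\operatorname{diam}V<\min_j|w_j|$. For measurable $0\le\theta\le\mathbf 1_V$, put

$$f_j^\theta(x)=f_j(x)\big(1-\theta(x)-\theta(x+w_j)\big),\qquad E^\theta=\sum_jF_{w_j}*f_j^\theta .$$

At most one endpoint of each pair lies in $V$. So $f_j^\theta\ge0$, and inside $V$ both charge densities are multiplied by $1-\theta$. Using also the local integrability of $F_{w_j}$, we have

$$\operatorname{div}E^\theta=(1-\theta)\operatorname{div}E\ \text{ in }V,\qquad \sup_V|E^\theta-E^{\theta'}|\le\varrho\big(\|\theta-\theta'\|_{L^1}\big), \tag{10}$$

where $\varrho$ is bounded and $\varrho(t)\to0$ as $t\to0$.

**Lemma A.6 (Closed line).** *If there is a trap with nonnegative weights, then some finite plan has a closed line. The same holds for some bounded plan, with the line at positive distance from the charges.*

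*Proof.* The Floquet multiplier $1$ of $\Gamma$ is simple. Fix a phase condition and apply the implicit function theorem. There is $\varepsilon>0$ such that, for each $e$ in the closed $\varepsilon$-ball of $C(\mathbb R/\mathbb Z;\mathbb R^n)$, the equation

$$\dot\gamma(t)=T\big(E(\gamma(t))+e(t)\big) \tag{11}$$

has a nonconstant $1$-periodic solution $\gamma_e$ with $T=T_e>0$, depending continuously on $e$. The curves $\gamma_e$ are uniformly Lipschitz and lie in a fixed compact subset of $V$.

For such a curve $\gamma$, set

$$\theta_\gamma(x)=\min\big\{1,\ (2-\operatorname{dist}(x,\gamma)/\delta)_+\big\}.$$

Then $\int\theta_\gamma=O(\delta^{n-1})$, uniformly in $\gamma$. By (10), we can fix $\delta$ so that $\theta_\gamma$ is supported in $V$ and $|E^{\theta_\gamma}-E|\le\varepsilon/2$ there. The resulting plan has no charge within distance $\delta$ of $\gamma$.

Replace $f_j^{\theta_\gamma}(x)\,dx$ by $h^n\sum_{x\in h\mathbb Z^n}f_j^{\theta_\gamma}(x)\delta_x$, and call the field of this finite plan $E_{\gamma,h}$. For $u\in\gamma$, the integrands $x\mapsto F_{w_j}(u-x)f_j^{\theta_\gamma}(x)$ vanish within distance $\delta$ of both singular points. They are therefore uniformly Lipschitz, with supports in a fixed compact set. For small $h$, convergence of Riemann sums gives $|E_{\gamma,h}-E^{\theta_\gamma}|\le\varepsilon/2$ on $\gamma$, uniformly in $\gamma$.

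Consequently, the map

$$e\longmapsto(E_{\gamma_e,h}-E)\circ\gamma_e$$

sends the closed $\varepsilon$-ball continuously into itself. Its values are uniformly Lipschitz functions, so its image is relatively compact. Schauder's theorem gives a fixed point. There (11) reads $\dot\gamma=TE_{\gamma,h}(\gamma)$, so $\gamma$ is a closed line of a finite plan.

Omitting the discretization gives the bounded plan. ∎

**Lemma A.7 (Circulation).** *If there is a trap with nonnegative weights, then some bounded plan has a circulation. Under (2), the circulation can be taken to be $\mathbf 1_\Lambda$ with $\mathbb P(\Lambda)=\mathbb Q(\Lambda)=0$.*

*Proof.* If $n=2$, take the bounded plan from Lemma A.6. Near its closed line, the field is smooth, nonzero and divergence-free. The flux across the line is zero, so there is a single-valued stream function near it. The annulus $\Lambda$ between two nearby level curves has the required properties.

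Now let $n\ge3$. A Lyapunov function for $\Gamma$ gives a connected neighbourhood $U\Subset V$ with smooth boundary and outward normal $\nu$, such that

$$E\cdot\nu<0\text{ on }\partial U,\qquad E\ne0\text{ on }\overline U,\qquad \operatorname{div}E<0\text{ on }\overline U .$$

By (10), we can fix $0<\eta<|U|$ so that the first two properties also hold for $E^\theta$ whenever $\int\theta\le\eta$.

*A viscous problem.* Fix $\varepsilon>0$. For $g\in L^2(U)$, write $[g]=\min(g_+,1)$, extended by zero. Let $\Psi(g)\in H^1(U)$ be the unique solution of the Neumann problem

$$\int_U\Psi(g)=\eta,\qquad \varepsilon\int_U\nabla\Psi(g)\cdot\nabla\varphi=\int_U[g]E^{[g]}\cdot\nabla\varphi\quad\text{for all }\varphi\in H^1(U). \tag{12}$$

By (10), $\Psi$ is continuous on $L^2(U)$, and its image is bounded in $H^1(U)$. Schauder's theorem gives a fixed point $g=g_\varepsilon$.

*The bounds $0\le g\le1$.* Test (12) with $\min(g,0)$. The right side vanishes, so this function is constant. Since $\int g>0$, we get $g\ge0$. Hence $\int[g]\le\eta$.

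Next test with $\varphi=(g-1)_+$. Since $[g]=1$ where $\varphi>0$, identity (10) gives

$$\varepsilon\int_U|\nabla\varphi|^2=\int_UE^{[g]}\cdot\nabla\varphi=\int_{\partial U}\varphi\,E^{[g]}\cdot\nu\le0 .$$

Integration by parts is valid because $E^{[g]}$ is continuous and has bounded divergence in $V$. So $\varphi$ is constant. Since $\int g<|U|$, we get $g\le1$.

*The limit.* Testing with $g$ and integrating by parts gives

$$\varepsilon\int_U|\nabla g|^2=\frac12\int_UE^g\cdot\nabla(g^2)\le C,$$

with $C$ independent of $\varepsilon$. Hence $\varepsilon\nabla g_\varepsilon\to0$ in $L^2$. Along a subsequence, $g_\varepsilon$ converges weakly-$*$ in $L^\infty$ to some $\theta$ with $0\le\theta\le\mathbf 1_U$ and $\int\theta=\eta$.

The field $E^g$ is affine in $g$, with an integrable kernel. So $E^{g_\varepsilon}\to E^\theta$ pointwise and boundedly on $U$. Passing to the limit in (12) gives $\operatorname{div}(\theta E^\theta)=0$ in $\mathbb R^n$. Since $E^\theta\ne0$ on $U$, the function $\theta$ is a circulation.

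*No charge on the circulation.* Assume (2). Cut $F_{w_j}$ smoothly into dyadic pieces around each charge. The piece at scale $\rho$ has Fourier transform $O(\min\{\rho,\rho^{-1}|\xi|^{-2}\})$, and these bounds sum to $O(|\xi|^{-1})$. By Plancherel's theorem, $E^\theta\in W^{1,2}_{\rm loc}$.

The renormalization theorem of DiPerna & Lions (1989) states, in particular, that if $X\in W^{1,1}_{\rm loc}$, $\theta\in L^\infty$ and $\operatorname{div}(\theta X)=0$, then $\operatorname{div}(\theta^2X)=-\theta^2\operatorname{div}X$. Apply it to $X=E^\theta$ and integrate. By (10),

$$\int_U\theta^2(1-\theta)\operatorname{div}E=0 .$$

Since $\operatorname{div}E<0$ on $U$, we conclude that $\theta=\mathbf 1_\Lambda$ for some set $\Lambda$. Both charge densities of the new plan vanish on $\Lambda$. ∎

### A.6 Proofs of the main results

**Proof of Theorem 3.2.** By Lemma A.1, condition 3 implies conditions 1 and 2. If condition 3 fails, Theorem A.5 gives a trap. Write each of its weights as a difference of two nonnegative functions in $C_c^\infty$. By reversibility,

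$$-F_w*f=F_{-w}*f(\cdot-w),$$

so the same trap has a representation with nonnegative weights. Lemmas A.6 and A.7 show that conditions 1 and 2 fail, and they give the last assertion. ∎

**Proof of Corollary 3.3.** The interaction is diffusive by Theorem 3.2. By (4), it determines $b-A\zeta$ up to a rational factor. Under (E) or (H), the components of this vector are linearly independent affine functions, so they have no common factor. Hence $(A,b)$ is determined up to a constant.

Invariance under $O$ therefore gives $(OAO^\top,Ob)=c(A,b)$. Since $\operatorname{tr}A>0$, we have $c=1$.

In case (a), it follows that $b=0$ and that $A$ is a positive multiple of the identity. In case (b), it follows that $b=(0,\lambda)$ and $A=\operatorname{diag}(sI_D,a)$. Conditions (E) and (H) force $s>0$, $a\ge0$ and $(a,\lambda)\ne(0,0)$. Rescaling to $s=1$ leaves $K$ unchanged and gives (3). ∎

**Proof of Theorem 3.4.** (a) Choose $w_1,\dots,w_m\in W$ and $\lambda_j>0$ with $\sum_j\lambda_jw_j=0$, and restrict the interaction to these displacements. Let $\chi_\rho=\chi(\cdot/\rho)$, where $\chi\in C_c^\infty$ is nonnegative and equals $1$ near $0$. Testing Gauss's law with $u_i\chi_\rho(u)$ and letting $\rho\to\infty$ gives

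$$\widehat F_w(0)=\int F_w=w\ne0 .$$

If the interaction were diffusive, then (4) would give $\widehat F_w=0$ on $w^\perp\setminus\{0\}$. This contradicts the continuity of $\widehat F_w$. By Theorem A.5, there is a trap $\sum_jF_{w_j}*f_j$.

Fix $C$ with $C\lambda_j\ge\|f_j\|_\infty$ for all $j$. For large $\rho$, the weights $f_j+C\lambda_j\chi_\rho$ are nonnegative. The added field satisfies

$$C\sum_j\lambda_jF_{w_j}*\chi_\rho\ \longrightarrow\ C\sum_j\lambda_jw_j=0\qquad\text{in }C^1_{\rm loc}.$$

A hyperbolic attracting cycle persists under small $C^1$ perturbations, and so do the two strict inequalities in the definition of a trap. We obtain a trap with nonnegative weights. Lemmas A.6 and A.7 now apply.

(b) Normalize $|c|=1$ and take $z=c\cdot u$. For each $w\in W$, use the string (1) with $L=c\cdot w$ and $\sigma=\sin(\pi z/L)$. These fields satisfy Properties 1–2 and are integrable. Away from point charges, every superposition has $c\cdot E_\pi\ge0$, with equality only where $E_\pi=0$. Identity (5) with $\varphi=c\cdot u$ then excludes closed lines and circulations. ∎
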